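# Belief Function Independence: When Dempster's Rule Preserves Irrelevance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two variables with finite domains in the transferable belief model. Ben Yaghlane, Smets and Mellouli proved that an irrelevant belief function is non-interactive if and only if its combination with every irrelevant belief function is irrelevant. We decide each of these combinations separately. The combination of two irrelevant belief functions is irrelevant if and only if no pair of focal elements, one from each, forms one of two patterns, called crossings and alternating cycles. The proof rests on an exact formula for the plausibility lost on rectangles. It follows that one fixed belief function can replace all the irrelevant ones in the test for non-interactivity, and we determine all those that can. We also show that a combination of several irrelevant belief functions is irrelevant whenever the pairwise combinations are.

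**Keywords.** Belief functions, Transferable Belief Model, Irrelevance, Non-interactivity, Doxastic Independence, Ferrers relations.

## 1 Introduction

A reasoning system that pools several sources needs to know whether an independence asserted by each of them survives the pooling. If it does, the variables can still be handled separately. For belief functions, pooling is done by Dempster's rule, and the answer depends on what is meant by independence. Two meanings are in use, and both go back to Shafer [8]:

- **Irrelevance**: conditioning on one variable leaves the beliefs about the other unchanged, up to normalization.
- **Non-interactivity**: the joint belief function is the product of its marginals.

The second property is stronger than the first. Ben Yaghlane, Smets and Mellouli [2] explained the difference through Dempster's rule. They call two variables *doxastically independent* when irrelevance holds and survives combination with every irrelevant belief function. Their main theorem states that this is equivalent to non-interactivity, and they later treated the conditional case [3]. Kerkvliet and Meester [5] showed that irrelevance and non-interactivity coincide when the focal elements are rectangles. Other notions of independence in evidence theory are compared in [4] and [10].

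The theorem of [2] concerns infinitely many combinations at once, and the ones used in its proof depend on the belief function under examination. It does not say whether a given combination of two irrelevant belief functions is irrelevant when neither is non-interactive. We have not found an answer to this question in the literature.

The aim of this paper is to answer it, for two variables with finite domains, and to sharpen the theorem accordingly. We show that the outcome depends only on the focal elements and can be read off them two at a time (Theorem 3). The masses play no role, because the departures from irrelevance caused by different pairs all have the same sign (Theorem 2). As a result, doxastic independence of an irrelevant belief function can be decided by a single combination with a fixed *witness*, and the witnesses admit a complete description (Theorem 5). For one explicit witness, it is enough to look at the conflict (Theorem 6).

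Sections 2 and 3 fix the notation and recall the notions of independence. Section 4 introduces the rectangular reduction of a belief function. Section 5 characterizes the preservation of irrelevance, for two sources and then for several. Section 6 applies this to doxastic independence, and section 7 concludes.

## 2 Belief Function Theory

### 2.1 The Transferable Belief Model

We work with unnormalized belief functions [9]. A *basic belief assignment* (bba) on a finite set $\Omega$ is a map $m:2^\Omega\to[0,1]$ whose values sum to 1. Its *focal elements* are the sets of positive mass. It is *normalized* if $m(\emptyset)=0$ and *non-dogmatic* if $m(\Omega)>0$. Plausibility and conjunctive combination are given by

$$pl_m(E)=\sum_{S\cap E\neq\emptyset}m(S),\qquad (m_1\circledcirc m_2)(E)=\sum_{S\cap T=E}m_1(S)\,m_2(T).$$

The mass $(m_1\circledcirc m_2)(\emptyset)$ is the *conflict*. The bba with $S$ as its only focal element is denoted by $\delta_S$, so that $m\circledcirc\delta_S$ is $m$ conditioned on $S$.

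As a computational device we also use *signed bba's*, which are real-valued maps on $2^\Omega$ whose values sum to 1. The two formulas above apply to them unchanged.

### 2.2 Notations and Properties

From now on $\Omega=X\times Y$, where $X$ and $Y$ are disjoint finite sets with at least two elements each. For $A\subseteq X$ and $B\subseteq Y$ we write $pl_m(A,B)$ for $pl_m(A\times B)$, and we omit the braces around singletons. The set of all rectangles $A\times B$, the empty one included, is denoted by $Rect$.

A *line* is a set $\{x\}\times Y$ or $X\times\{y\}$. A *diagonal* is a set $\{(x,y'),(x',y)\}$ with $x\ne x'$ and $y\neq y'$. The marginal $m^{\downarrow X}$ transfers each mass to the projection of its set on $X$. Its plausibility function is $A\mapsto pl_m(A,Y)$, and likewise for $m^{\downarrow Y}$.

**Some useful properties.**

**P1.** $S\notin Rect$ if and only if there are $(x,y'),(x',y)\in S$ with $(x,y)\notin S$. In that case $x\neq x'$ and $y\ne y'$.

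**P2.** $pl_{m\circledcirc\delta_{C\times D}}(A,B)=pl_m(A\cap C,B\cap D)$ for every signed bba $m$.

**P3.** The matrix with entries $\mathbf 1[A\cap C\neq\emptyset]$, indexed by the nonempty subsets of a finite set, is invertible. This is the Möbius inversion that recovers masses from plausibilities [8].

## 3 Irrelevance, Non-Interactivity and Doxastic Independence

We recall the three notions studied in [2]. Since $X$ and $Y$ are fixed, we attach the adjectives to the bba.

**Definition 1** ***Irrelevance.*** *A bba $m$ is irrelevant if, for all $A\subseteq X$ and $B\subseteq Y$,*

$$pl_m(X,Y)\,pl_m(A,B)=pl_m(A,Y)\,pl_m(X,B).$$

This is equivalent to the formulation by conditioning ([2], Theorem 6). Since $pl_m(X,Y)$ is the largest entry of the nonnegative matrix $(pl_m(A,B))_{A,B}$, it is also equivalent to this matrix having rank at most one.

**Definition 2** ***Non-interactivity.*** *A bba $m$ is non-interactive if its focal elements belong to $Rect$ and, for all nonempty $A\subseteq X$ and $B\subseteq Y$,*

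$$pl_m(X,Y)\,m(A\times B)=m^{\downarrow X}(A)\,m^{\downarrow Y}(B).$$

**Definition 3** ***Doxastic independence.*** *A bba $m$ is doxastically independent if it is irrelevant and $m\circledcirc m_0$ is irrelevant for every irrelevant bba $m_0$.*

**Theorem 1** ([2], Theorem 12) *A bba is doxastically independent if and only if it is non-interactive.*

We do not use Theorem 1. It will follow from Theorem 5.

**Remarks.**

- For normalized bba's, Definitions 1 and 2 are Shafer's cognitive and evidential independence.
- In [2], non-interactivity is written as one equation between mass functions. We impose that equation on nonempty sets only, since at $\emptyset$ it would force $m(\emptyset)=0$.
- Irrelevance is unaffected by normalization. Our statements on its preservation therefore hold for the normalized Dempster rule whenever that rule is defined. The numerical identities and inequalities concern $\circledcirc$.

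## 4 The Rectangular Reduction

Irrelevance depends only on the plausibilities of rectangles. These can always be produced by masses placed on rectangles, provided negative masses are allowed.

**Lemma 1** *For every signed bba $m$ there is a unique signed bba $\widehat m$ that vanishes outside $Rect$ and has the same plausibility as $m$ on every rectangle.*

**Proof.** The masses of the nonempty rectangles must solve

$$\sum_{C,D\ne\emptyset}\mathbf 1[A\cap C\neq\emptyset]\,\mathbf 1[B\cap D\neq\emptyset]\;\widehat m(C\times D)=pl_m(A,B)\qquad(A,B\neq\emptyset).$$

The matrix of this system is the Kronecker product of two matrices that are invertible by **P3**. The mass of $\emptyset$ is then fixed by the total. □

We call $\widehat m$ the *rectangular reduction* of $m$. For an irrelevant bba it is simply the product of the marginals. For normalized bba's, part 2 of the next lemma is contained in [5], Theorem 4.3.

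**Lemma 2** *Let $m$ and $r$ be bba's.*

1. *If $m$ is irrelevant, then $\widehat m$ is a non-interactive bba with the same marginals as $m$. It is non-dogmatic if $m$ is.*
2. *$m$ is non-interactive if and only if it is irrelevant and its focal elements belong to $Rect$.*
3. *If $m$ is irrelevant and $r$ is non-interactive, then $m\circledcirc r$ is irrelevant. If both are non-interactive, so is $m\circledcirc r$.*

**Proof.** Let $c=pl_m(X,Y)$. If $c=0$, then $m=\delta_\emptyset$ and everything is clear. Otherwise, define a bba $p$ on $Rect$ by $p(\emptyset)=1-c$ and

$$p(A\times B)=m^{\downarrow X}(A)\,m^{\downarrow Y}(B)/c\qquad(A,B\neq\emptyset).$$

It is non-interactive, has the marginals of $m$, and satisfies $pl_p(A,B)=pl_m(A,Y)\,pl_m(X,B)/c$. So $m$ is irrelevant if and only if $\widehat m=p$, and non-interactive if and only if $m=p$. Also $p(\Omega)\geq m(\Omega)^2/c$. This gives 1 and 2.

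For 3, write $pl_m(A,B)=\alpha(A)\beta(B)$, and $r(C\times D)=a(C)b(D)$ for nonempty $C,D$. By **P2**,

$$pl_{m\circledcirc r}(A,B)=\Big(\sum_{C\neq\emptyset} a(C)\alpha(A\cap C)\Big)\Big(\sum_{D\ne\emptyset} b(D)\beta(B\cap D)\Big),$$

which has rank at most one. The last assertion follows from 2, as $Rect$ is closed under intersection. □

**Lemma 3** *Let $m,m'$ be signed bba's and let $r$ be a bba whose focal elements belong to $Rect$. If $pl_m\le pl_{m'}$ on $Rect$, then on $Rect$*

$$pl_{m'\circledcirc r}-pl_{m\circledcirc r}\ \ge\ r(\Omega)\,(pl_{m'}-pl_m)\ \ge\ 0 .$$

*Moreover, $pl_{m\circledcirc r}=pl_{\widehat m\circledcirc r}$ on $Rect$ for every signed bba $m$.*

**Proof.** By **P2**, $pl_{m\circledcirc r}(A,B)=\sum_{C,D\neq\emptyset} r(C\times D)\,pl_m(A\cap C,B\cap D)$. Both claims follow. □

The next lemma identifies the only plausibilities that an irrelevant combination can give to rectangles.

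**Lemma 4** *Let $m_1,\dots,m_k$ be irrelevant bba's, and put*

$$m=m_1\circledcirc\cdots\circledcirc m_k,\qquad m^*=\widehat m_1\circledcirc\cdots\circledcirc\widehat m_k .$$

*Then $m$ is irrelevant if and only if $pl_m=pl_{m^*}$ on $Rect$.*

**Proof.** By Lemma 2, $m^*$ is an irrelevant bba, so the condition is sufficient.

Let $L$ be a line. Every subset of $L$ is a rectangle. So $m_i\circledcirc\delta_L$ and $\widehat m_i\circledcirc\delta_L$ both vanish outside $Rect$, and by **P2** they have the same plausibilities on $Rect$. By Lemma 1 they are equal. Since $\delta_L\circledcirc\delta_L=\delta_L$, we get $m\circledcirc\delta_L=m^*\circledcirc\delta_L$. Thus $pl_m$ and $pl_{m^*}$ agree on all subsets of lines.

Suppose that $m$ is irrelevant. If all points have plausibility 0, then $m=m^*=\delta_\emptyset$. Otherwise choose $(x,y)$ with $pl_m(x,y)>0$. The rank condition gives

$$pl_m(A,B)=pl_m(A,y)\,pl_m(x,B)/pl_m(x,y),$$

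and the same formula holds for $m^*$. The right-hand sides agree. □

Finally, irrelevance puts no restriction on which non-rectangular sets are focal.

**Lemma 5** *For every family $\mathcal F$ of non-rectangular subsets of $\Omega$, there is an irrelevant bba whose non-rectangular focal elements are exactly the members of $\mathcal F$.*

**Proof.** Let $u$ be the uniform bba on the nonempty rectangles. It is non-interactive. Put

$$m=u+\varepsilon\sum_{S\in\mathcal F}(\delta_S-\widehat{\delta}_S).$$

For $S\ne\emptyset$ we have $\widehat\delta_S(\emptyset)=1-pl_{\delta_S}(X,Y)=0$. So $m$ is a bba for small $\varepsilon>0$. It has the required focal elements, and $pl_m=pl_u$ on $Rect$. □

## 5 Preservation of Irrelevance

### 5.1 The 2×2 Case

The smallest frame already shows what can go wrong.

**Example 1.** Let $|X|=|Y|=2$, and let $w$ be the bba of Table 1. It is a variant of the example in [2], section 6. It is irrelevant, since $9/16=(3/4)^2$. By Lemma 4, $w\circledcirc w$ is not irrelevant: it gives $\Omega$ too little plausibility. □

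| set | $w$ | $pl_w$ | $pl_{w\circledcirc w}$ | $pl_{\widehat w\circledcirc\widehat w}$ |
|---|---|---|---|---|
| each point | 1/8 | 9/16 | 81/256 | 81/256 |
| each line | 0 | 3/4 | 126/256 | 126/256 |
| $\Omega$ | 3/8 | 1 | 190/256 | 196/256 |
| each diagonal | 1/16 | | | |

Table 1: The bba $w$, which is zero on the sets not listed, and the plausibilities of the nonempty rectangles.

We shall see that the loss of $6/256$ is caused by a diagonal meeting itself or the other diagonal. These two situations are the smallest instances of the following patterns.

**Definition 4** ***Compatibility.*** *Let $S,T\subseteq\Omega$.*

- *$S$ and $T$ form a **crossing** if there are $x,x'\in X$ and $y,y'\in Y$ with*
$$(x,y'),\ (x',y)\in S\cap T,\qquad (x,y)\notin S,\qquad (x',y')\notin T.$$
- *$S$ and $T$ form an **alternating cycle** of order $k\ge2$ if there are distinct $x_1,\dots,x_k\in X$ and distinct $y_1,\dots,y_k\in Y$ such that, with $W=\{x_1,\dots,x_k\}\times\{y_1,\dots,y_k\}$ and indices modulo $k$,*
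$$S\cap W=\{(x_i,y_i):1\le i\le k\},\qquad T\cap W=\{(x_{i+1},y_i):1\le i\le k\}.$$

*The sets $S$ and $T$ are **compatible** if they form neither pattern.*

Both patterns are symmetric in $S$ and $T$. In a crossing, necessarily $x\neq x'$ and $y\ne y'$. By **P1**, a rectangle is compatible with every set.

### 5.2 The General Case

We measure the incompatibility of two sets by means of a directed graph. Given $S,T\subseteq\Omega$, $A\subseteq X$ and $B\subseteq Y$, let $\Gamma(S,T;A,B)$ have vertex set $A\cup B$ and the arcs

$$x\to y\ \text{ if }(x,y)\in S,\qquad\qquad y\to x\ \text{ if }(x,y)\in T.$$

Its cycles of length two correspond to the points of $S\cap T\cap(A\times B)$. All cycles and paths below are directed.

In any finite directed graph $\Gamma$ without loops, let $Z_c$ be the set of vertices that lie on a cycle. A *cyclic component* is a strongly connected component contained in $Z_c$. A set $K\subseteq Z_c$ is *closed* if it contains every vertex of $Z_c$ that can be reached from $K$. Let $\kappa(\Gamma)$ be the number of closed sets, and define the *defect*

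$$d(S,T;A,B)=\kappa\big(\Gamma(S,T;A,B)\big)-1-\mathbf 1[S\cap T\cap(A\times B)\ne\emptyset].\tag{1}$$

**Lemma 6** *The defect is a nonnegative integer, and it is positive when the graph has at least two cyclic components. It vanishes for all $A,B$ if and only if $S$ and $T$ are compatible.*

**Proof.** If there is no cyclic component, then $\kappa=1$ and $S\cap T$ misses $A\times B$, so $d=0$. If there is exactly one, then $\kappa=2$, so $d=0$ or $d=1$ according as $S\cap T$ meets $A\times B$ or not. If there are several, some cyclic component reaches no other. It is a closed set different from $\emptyset$ and $Z_c$, so $\kappa\geq3$ and $d\ge1$.

Given a crossing, take $A=\{x,x'\}$ and $B=\{y,y'\}$. The graph has cycles on $\{x,y'\}$ and on $\{x',y\}$. The only possible arcs from the first pair to the second are $x\to y$ and $y'\to x'$, and both are absent. So there are two cyclic components and $d\geq 1$. Given an alternating cycle, take $A\times B=W$. There is one cyclic component and $S\cap T$ misses $W$, so $d=1$.

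Conversely, let $S$ and $T$ be compatible, and fix $A,B$. Consider a shortest cycle in a cyclic component. There is no further arc between its vertices, because such an arc would give a shorter cycle. If its length were $2k\ge4$, it would exhibit an alternating cycle of order $k$. Hence every cyclic component contains a cycle of length two.

Any two cycles of length two lie in the same component. This is clear if they share a vertex. Otherwise, call them $\{x,y'\}$ and $\{x',y\}$. As there is no crossing, $(x,y)\in S$ or $(x',y')\in T$, which gives an arc from the first to the second. Exchanging their roles gives an arc back.

So there is at most one cyclic component, and if there is one, $S\cap T$ meets $A\times B$. Thus $d=0$. □

The link between $\kappa$ and plausibilities is a counting identity. The sum below is the Euler characteristic of a cubical complex. For a graph without cycles, this is the complex of order ideals of a poset, which is known to be contractible [1]. We give a direct proof for all graphs.

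**Lemma 7** *Let $\Gamma$ be a directed graph without loops on a finite set $Z$. Call $f:Z\to\{0,*,1\}$ admissible if, for every arc $a\to b$, we have $f(a)=0$ or $f(b)=1$. Then*

$$\sum_{f\text{ admissible}}(-1)^{|f^{-1}(*)|}=\kappa(\Gamma).$$

**Proof.** Suppose first that $\Gamma$ has no cycle. We show by induction on $|Z|$ that the sum is 1. This is clear for $Z=\emptyset$. Otherwise, take a vertex $v$ with no outgoing arc, and fix an admissible labelling of $\Gamma-v$. If all predecessors of $v$ have label 0, then $v$ may take any label, and it contributes the factor $1-1+1=1$. If not, $v$ must take the label 1, and the factor is again 1. So the sums for $\Gamma$ and $\Gamma-v$ are equal.

Now let $\Gamma$ be arbitrary and let $f$ be admissible. If a path of positive length leads from $a$ to $b$, then $f(a)=0$ or $f(b)=1$, by induction along the path. It follows that no vertex of $Z_c$ has label $*$, and that $K=\{v\in Z_c:f(v)=1\}$ is closed.

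Fix a closed set $K$. Let $Z_1$ consist of $K$ and the vertices reachable from it. Let $Z_0$ consist of $Z_c\setminus K$ and the vertices from which it can be reached. These two sets are disjoint because $K$ is closed. Every admissible labelling that gives rise to $K$ equals 1 on $Z_1$ and 0 on $Z_0$.

Conversely, these values satisfy the condition on every arc with an end in $Z_0\cup Z_1$. Indeed, an arc starting in $Z_1$ ends in $Z_1$, and an arc ending in $Z_0$ starts in $Z_0$. So the admissible labellings giving rise to $K$ correspond exactly to the admissible labellings of the graph induced on $Z\setminus(Z_0\cup Z_1)$. This graph has no cycle. Each closed set therefore contributes 1. □

We can now compute the plausibility lost in a combination. No independence assumption is needed at this stage.

**Theorem 2** *For all bba's $m_1,m_2$ on $\Omega$, and all $A\subseteq X$ and $B\subseteq Y$,*

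$$pl_{\widehat m_1\circledcirc\widehat m_2}(A,B)-pl_{m_1\circledcirc m_2}(A,B)=\sum_{S,T}m_1(S)\,m_2(T)\,d(S,T;A,B)\ \ge\ 0.\tag{2}$$

**Proof.** Let $Z=A\cup B$, and for $U\subseteq Z$ write $[U]=(U\cap A)\times(U\cap B)$. For signed bba's $\mu,\nu$, put

$$\chi(\mu,\nu)=\sum_{U\cup V=Z}(-1)^{|U\cap V|}\,\big(1-pl_\mu([U])\big)\big(1-pl_\nu([V])\big),$$

where the sum is over ordered pairs of subsets of $Z$. Since $1-pl_\mu([U])=\sum_{S\cap[U]=\emptyset}\mu(S)$, we have

$$\chi(\mu,\nu)=\sum_{S,T}\mu(S)\nu(T)\,\chi(\delta_S,\delta_T).$$

Here $\chi(\delta_S,\delta_T)$ is the sum of $(-1)^{|U\cap V|}$ over the pairs with $U\cup V=Z$, $S\cap[U]=\emptyset$ and $T\cap[V]=\emptyset$.

Encode the pairs $(U,V)$ with $U\cup V=Z$ bijectively by labellings $f$, as follows:

| | in $U$ only | in both | in $V$ only |
|---|---|---|---|
| $x\in A$ | 1 | $*$ | 0 |
| $y\in B$ | 0 | $*$ | 1 |

The condition $S\cap[U]=\emptyset$ says that $x\notin U$ or $y\notin U$ for each arc $x\to y$ of $\Gamma(S,T;A,B)$. That is, $f(x)=0$ or $f(y)=1$. Likewise, $T\cap[V]=\emptyset$ says that $f(y)=0$ or $f(x)=1$ for each arc $y\to x$. So the pairs being counted are the admissible labellings, and Lemma 7 gives $\chi(\delta_S,\delta_T)=\kappa(\Gamma(S,T;A,B))$. By (1),

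$$\chi(\mu,\nu)=1+pl_{\mu\circledcirc\nu}(A,B)+\sum_{S,T}\mu(S)\nu(T)\,d(S,T;A,B).\tag{3}$$

The definition of $\chi$ involves only plausibilities of rectangles, so $\chi(m_1,m_2)=\chi(\widehat m_1,\widehat m_2)$. For the pair $(\widehat m_1,\widehat m_2)$, the last sum in (3) vanishes by Lemma 6, since rectangles are compatible. Comparing the two instances of (3) gives the equality in (2). The inequality follows from Lemma 6. □

In Example 1, take $A=X$ and $B=Y$. A diagonal has defect 2 with itself and defect 1 with the other diagonal. So (2) gives $(2+2+1+1)/16^2=6/256$, as in Table 1.

**Theorem 3** ***Preservation of irrelevance.*** *Let $m_1$ and $m_2$ be irrelevant bba's. Then $m_1\circledcirc m_2$ is irrelevant if and only if every focal element of $m_1$ is compatible with every focal element of $m_2$.*

**Proof.** By Lemma 4, the combination is irrelevant if and only if (2) vanishes for all $A,B$. Every term of the sum is nonnegative. So this happens if and only if $d(S,T;A,B)=0$ for all $A,B$ and all focal elements $S$ of $m_1$ and $T$ of $m_2$. Lemma 6 completes the proof. □

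**Remark.** Alternating cycles of every order are needed. Let $|X|=|Y|=k$, and let $S,T$ form an alternating cycle of order $k$. By Lemma 5 there are irrelevant $m_1,m_2$ whose only non-rectangular focal elements are $S$ and $T$, respectively. Their combination is not irrelevant. Yet $\Gamma(S,T;A,B)$ has no cycle when $A\times B\neq\Omega$. By (2), the combination becomes irrelevant after conditioning on any proper subrectangle. The failure is therefore invisible on smaller frames.

### 5.3 Several Sources

To pass to more than two sources, we show that compatibility is inherited by intersections.

**Lemma 8** *If $S_1$, $S_2$ and $T$ are pairwise compatible, then $S_1\cap S_2$ is compatible with $T$.*

**Proof.** In a crossing of $S_1\cap S_2$ and $T$, the point missing from $S_1\cap S_2$ is missing from some $S_r$. This gives a crossing of $S_r$ and $T$, which is excluded.

Suppose that $S_1\cap S_2$ and $T$ form an alternating cycle on $W$, and write $\langle i,j\rangle=(x_i,y_j)$. Within $W$, the set $S_1\cap S_2$ consists of the points $\langle i,i\rangle$, and $T$ consists of the points $\langle i+1,i\rangle$.

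Let $i\ne j$. As $S_1$ and $S_2$ form no crossing, we have

$$\big(\langle i,j\rangle\in S_1\text{ or }\langle j,i\rangle\in S_2\big)\quad\text{and}\quad\big(\langle j,i\rangle\in S_1\text{ or }\langle i,j\rangle\in S_2\big).$$

Neither point lies in $S_1\cap S_2$. Hence:

(a) one of $S_1,S_2$ contains both $\langle i,j\rangle$ and $\langle j,i\rangle$, and the other contains neither.

Let $c_i\in\{1,2\}$ be the index of the set that contains $\langle i+1,i\rangle$. We claim:

(b) if $c_i=c_j=r$, then $\langle i+1,j\rangle\in S_r$.

This is clear for $i=j$. For $i\neq j$, the points $\langle i+1,i\rangle$ and $\langle j+1,j\rangle$ lie in $S_r\cap T$, and $\langle j+1,i\rangle\notin T$. So (b) holds because $S_r$ and $T$ form no crossing.

Suppose that the cyclic sequence $(c_i)$ is not constant. Then there are $i\ne j$ with $(c_i,c_{i+1})=(1,2)$ and $(c_j,c_{j+1})=(2,1)$. By (b), $\langle i+1,j+1\rangle\in S_1$ and $\langle j+1,i+1\rangle\in S_2$, contrary to (a).

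So all the $c_i$ equal some $r$, and (b) gives $W\subseteq S_r$. The other set then agrees with $S_1\cap S_2$ on $W$. It forms an alternating cycle with $T$, a contradiction. □

**Theorem 4** *Let $m_1,\dots,m_k$ be irrelevant bba's, with $k\ge2$, and let $m$ and $m^*$ be as in Lemma 4.*

1. *$pl_m\le pl_{m^*}$ on $Rect$.*
2. *If $m_i\circledcirc m_j$ is irrelevant for all $i\neq j$, then $m$ is irrelevant.*
3. *If all the $m_i$ are non-dogmatic, the converse of 2 holds.*

**Proof.**

1. Put $n_j=m_1\circledcirc\cdots\circledcirc m_j$ and $r_j=\widehat m_{j+1}\circledcirc\cdots\circledcirc\widehat m_k$, with $r_k=\delta_\Omega$. By Lemma 2, each $r_j$ is a bba with rectangular focal elements. For $j<k$, Lemma 3 and Theorem 2 give, on $Rect$,
$$pl_{n_j\circledcirc\widehat m_{j+1}}=pl_{\widehat n_j\circledcirc\widehat m_{j+1}}\ge pl_{n_{j+1}}.$$
Combining with $r_{j+1}$ and using Lemma 3 again, we get $pl_{n_j\circledcirc r_j}\ge pl_{n_{j+1}\circledcirc r_{j+1}}$ on $Rect$. This chain of inequalities starts at $pl_{m^*}$ and ends at $pl_m$.

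2. We use induction on $k$, the case $k=2$ being trivial. By Theorem 3 and Lemma 8, the focal elements of $m_1\circledcirc m_2$ are compatible with those of $m_j$ for each $j\ge3$. By Theorem 3, the list $m_1\circledcirc m_2,\,m_3,\dots,m_k$ again satisfies the hypothesis.

3. The first step of the chain in 1, with the quantitative form of Lemma 3, gives on $Rect$
$$pl_{m^*}-pl_m\ \ge\ r_2(\Omega)\,\big(pl_{\widehat m_1\circledcirc\widehat m_2}-pl_{m_1\circledcirc m_2}\big)\ \ge\ 0.$$
Here $r_2(\Omega)=\prod_{i\ge3}\widehat m_i(\Omega)>0$ by Lemma 2. If $m$ is irrelevant, the left-hand side is zero by Lemma 4. By the same lemma, $m_1\circledcirc m_2$ is then irrelevant. Reordering the sources gives the other pairs. □

Thus irrelevance, once destroyed by two non-dogmatic irrelevant sources, cannot be restored by further sources of that kind. Some hypothesis is needed in part 3, since conditioning on a point always yields an irrelevant bba.

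## 6 Doxastic Independence

We return to Theorem 1 and remove the quantification over all irrelevant bba's.

**Definition 5** ***Witness.*** *An irrelevant bba $m_0$ is a witness if, for all $x\ne x'$ in $X$ and all $y\neq y'$ in $Y$, some focal element of $m_0$ contains $(x,y')$ and $(x',y)$ but not $(x',y')$.*

Witnesses exist on every frame, by Lemma 5. For instance, any irrelevant bba for which all diagonals are focal is a witness.

**Theorem 5** ***One combination suffices.*** *Let $m_0$ be a witness. For every bba $m$, the following assertions are equivalent:*

1. *$m$ is non-interactive;*
2. *$m$ is doxastically independent;*
3. *$m$ and $m\circledcirc m_0$ are irrelevant.*

*If an irrelevant bba $m_0$ is not a witness, then some bba $m$ satisfies 3 but not 1.*

**Proof.** Lemma 2 shows that 1 implies 2, and 2 implies 3 by definition.

Assume 3, and suppose that $m$ has a focal element $S\notin Rect$. By **P1** there are $(x,y'),(x',y)\in S$ with $(x,y)\notin S$. The witness has a focal element $T$ that contains these two points but not $(x',y')$. Then $S$ and $T$ form a crossing, contrary to Theorem 3. So all focal elements of $m$ are rectangles, and $m$ is non-interactive by Lemma 2.

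Now suppose that $m_0$ fails the condition of Definition 5 at $x,x',y,y'$. Put

$$S=\{(x,y'),(x',y),(x',y')\}.$$

By Lemma 5, there is an irrelevant $m$ whose only non-rectangular focal element is $S$. It does not satisfy 1.

The only diagonal contained in $S$ is $\{(x,y'),(x',y)\}$, and $S$ also contains the corner $(x',y')$. So $S$ takes part in no alternating cycle. It forms a crossing with a set $T$ only if $T$ contains this diagonal and misses $(x',y')$, and no focal element of $m_0$ does so. By Theorem 3, $m\circledcirc m_0$ is irrelevant. □

A witness can have very few non-rectangular focal elements.

**Corollary 1** *The least number $N$ of non-rectangular focal elements of a witness satisfies*

$$\log_2\max(|X|,|Y|)\ \le\ N\ \le\ \lceil15\ln|\Omega|\rceil .$$

**Proof.** A set that meets one of the requirements of Definition 5 is not a rectangle. Fix $y'$. For any $x\neq x'$, some non-rectangular focal element of a witness contains $(x,y')$ but not $(x',y')$. Hence $2^N\ge|X|$, and similarly $2^N\ge|Y|$.

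For the upper bound, draw $n=\lceil15\ln|\Omega|\rceil$ subsets of $\Omega$ uniformly and independently. Each of them meets a given requirement with probability $1/8$. There are fewer than $|\Omega|^2$ requirements, and $|\Omega|^2(7/8)^n<1$. So some draw meets them all. Discard its rectangles and apply Lemma 5. □

With a suitable witness, it is not even necessary to check the irrelevance of the combination. One number decides the matter.

For each rectangle $A_0\times B_0$ with $|A_0|=|B_0|=2$, place a copy of the bba $w$ of Table 1 on that rectangle. Let $m_w$ be the average of all these copies. Its focal elements have at most four points.

**Theorem 6** *The bba $m_w$ is a witness. For an irrelevant bba $m$, let*

$$\Delta(m)=(m\circledcirc m_w)(\emptyset)-(\widehat m\circledcirc\widehat m_w)(\emptyset)$$

*be the excess of the conflict over the value computed from the marginals. Then*

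$$\sum_{S\notin Rect}m(S)\ \le\ 4\,|\Omega|^2\,\Delta(m),\tag{4}$$

*and $m$ is doxastically independent if and only if $\Delta(m)=0$.*

**Proof.** The copy on $A_0\times B_0$ gives $A\times B$ the plausibility $\varphi(|A\cap A_0|)\,\varphi(|B\cap B_0|)$, where $\varphi(0)=0$, $\varphi(1)=3/4$ and $\varphi(2)=1$. Averaging over $A_0$ and over $B_0$ gives a function of $A$ times a function of $B$. So $m_w$ is irrelevant. Every diagonal has mass

$$\Big(16\tbinom{|X|}{2}\tbinom{|Y|}{2}\Big)^{-1}\ \ge\ \frac1{4|\Omega|^2},$$

so $m_w$ is a witness.

The mass of $\emptyset$ equals $1-pl(X,Y)$. Theorem 2 therefore gives

$$\Delta(m)=\sum_{S,T}m(S)\,m_w(T)\,d(S,T;X,Y).$$

Let $S\notin Rect$, choose $x,x',y,y'$ as in **P1**, and let $T=\{(x,y'),(x',y)\}$. Every vertex of a cycle of $\Gamma(S,T;X,Y)$ is an end of an arc coming from $T$. So all cycles stay within $\{x,x',y,y'\}$. As in the proof of Lemma 6, $\{x,y'\}$ and $\{x',y\}$ are then two distinct cyclic components. Hence $d(S,T;X,Y)\ge1$, which proves (4).

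If $\Delta(m)=0$, then $m$ is non-interactive by (4) and Lemma 2. If $m$ is non-interactive, then $\Delta(m)=0$, because rectangles are compatible with all sets. Theorem 5 gives the last assertion. □

The proof of Theorem 1 in [2] combines a bba with itself repeatedly, and also with a permuted copy of itself. We finish by determining what self-combination alone can detect. Following Riguet [7], call $S\subseteq\Omega$ a *Ferrers relation* if no $2\times2$ rectangle meets $S$ in exactly a diagonal.

**Theorem 7** *For an irrelevant bba $m$, the following assertions are equivalent:*

1. *$m\circledcirc m$ is irrelevant;*
2. *the combination of any finite number of copies of $m$ is irrelevant;*
3. *$S\cap T$ is a Ferrers relation for all focal elements $S,T$ of $m$, equal or not.*

**Proof.** Assertions 1 and 2 are equivalent by part 2 of Theorem 4. By Theorem 3, assertion 1 says that all focal elements are compatible with each other and with themselves.

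If $S$ and $T$ form a crossing, then $S\cap T$ is not a Ferrers relation. If they form an alternating cycle, then $S\cap S$ is not one. So 3 implies 1.

Conversely, suppose that a $2\times 2$ rectangle meets $S\cap T$ in exactly a diagonal. Each of its two other points is missing from $S$ or from $T$. So one of the pairs $(S,S)$, $(S,T)$, $(T,T)$ forms a crossing, and 1 fails. □

**Example 2.** Kerkvliet and Meester ([5], Example 4.1) give the following irrelevant bba on a $2\times2$ frame. It assigns $1/2$ to $\{(x_1,y_1)\}$, $1/4$ to $\Omega\setminus\{(x_2,y_2)\}$ and $1/4$ to $\Omega$. Its focal elements are nested Ferrers relations, so by Theorem 7 all its self-combinations are irrelevant. It is not non-interactive, since one focal element is not a rectangle. Self-combination therefore cannot replace the witness in Theorem 5. □

## 7 Conclusion

For two variables with finite domains, we have determined exactly when Dempster's rule preserves irrelevance. Combining irrelevant sources never gives a rectangle more unnormalized plausibility than combining the products of their marginals. For two sources, the loss is a weighted count attached to pairs of focal elements. It vanishes on all rectangles precisely when no pair forms a crossing or an alternating cycle.

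The equivalence of doxastic independence and non-interactivity then takes a sharper form. An irrelevant belief function is non-interactive as soon as its combination with one fixed witness is irrelevant, and no other irrelevant belief function can play this role.

Our counting argument relies on the graph having two kinds of vertices, one for each variable. We have not treated mutual independence of three or more variables, nor the conditional case of [3]. The latter would be needed to apply the criterion to propagation in belief networks such as those of [6].
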